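\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lwe}{LWE assumption}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{The optimal efficient error rate of unseeded graph matching\\ for sparse smooth graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two networks with $n$ nodes and degrees of order $D$ are sampled from one unknown graphon. We determine how accurately an efficient algorithm can align them without seeds. For Lipschitz graphons the answer is $D^{-1/4}$, up to powers of $\log n$, although exhaustive search attains $D^{-1/2}$ and each network can be denoised efficiently at rate $D^{-1/3}$. For H\"older smoothness $\alpha>1/2$ the exponent is $\min\{(2\alpha-1)/(4\alpha),\,\alpha/(2\alpha+2)\}$. Our method attains this rate for degrees between a power of $\log n$ and a small power of $n$. It takes polynomial time when $D\le\exp((\log n)^{1/3})$ and quasi-polynomial time otherwise. The matching lower bound assumes subexponential hardness of learning with errors. It covers all quasi-polynomial algorithms and also holds for dense networks.
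\end{abstract}

\section{Introduction}

Graph matching looks for a permutation matrix $P$ that makes
\begin{equation}\label{loss}
\Loss(P)=\frac1n\big\|PW^{(1)}P^T-W^{(2)}\big\|_F
\end{equation}
small, where $W^{(1)},W^{(2)}$ are the rescaled edge probability matrices of two networks on $n$ nodes. Only the adjacency matrices are observed, and no pair of corresponding nodes, or seed, is given. Zhang (2018a) showed that for dense networks from a common Lipschitz graphon, the loss can be sent to zero in polynomial time, at rate $(\log\log n/\log n)^{1/2}$. That paper noted that with unlimited computation, matching is no harder than estimating the two matrices. It asked how far a feasible method can improve the rate. We answer this question for sparse networks.

Much of the theory of graph matching relies on correlated edges (Mao et al., 2023), on seeds (Qi et al., 2025), or on low rank (Zhang, 2018b). We assume none of these. Worst-case additive approximation schemes do apply (Arora et al., 2002; Dahan et al., 2026), but their running time is exponential in a power of the inverse accuracy. For estimating a single network of degree $D$, singular value thresholding has error $D^{-\alpha/(2\alpha+1)}$ at smoothness $\alpha$ (Xu, 2018), and Luo and Gao (2024) give evidence that efficient estimators cannot reach the minimax rate. O'Donnell et al.\ (2014) proved conditional hardness for aligning nearly isomorphic graphs, but their instances are not samples from a common smooth graphon.

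We show that the best efficient matching rate is $D^{-\beta}$, where
\begin{equation}\label{beta}
\beta=\min\Big\{\frac{2\alpha-1}{4\alpha},\ \frac{\alpha}{2\alpha+2}\Big\}.
\end{equation}
The first term is the smaller one for $\alpha<1$, and the second for $\alpha>1$. Since $\beta<\alpha/(2\alpha+1)$, efficient matching is strictly less accurate than efficient estimation at every smoothness.

The exponent has a geometric explanation. The rows of a Lipschitz graphon trace a curve of bounded length, and a node of degree $D$ reveals its place on the curve at resolution $D^{-1/2}$. At this resolution the curve can imitate a disc of radius $D^{-1/4}$, but no larger one. Discs can be rotated, and aligning many coupled discs is a hard lattice problem. At larger scales the curve is visibly thin. There we can mark the same landmarks in both networks and pair them by an exact isomorphism test.

\section{Set up}

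Fix $\alpha>1/2$ and $L>0$, and put $\bar\alpha=\lceil\alpha\rceil-1$. Let $\mathcal H(\alpha,L)$ consist of the symmetric $f:[0,1]^2\to[0,1]$ whose partial derivatives of orders $1,\dots,\bar\alpha$ are bounded by $L$, and whose derivatives of order $\bar\alpha$ satisfy
\[
|\partial f(x,y)-\partial f(x',y')|\le L(|x-x'|+|y-y'|)^{\alpha-\bar\alpha}.
\]
The case $\alpha=1$ is the Lipschitz class. Each network is generated from the same $f\in\mathcal H(\alpha,L)$ by
\[
\xi_1,\dots,\xi_n\stackrel{\rm iid}\sim\mathrm{Uniform}(0,1),\qquad W_{ij}=f(\xi_i,\xi_j),\qquad A_{ij}\sim\mathrm{Bernoulli}(\rho W_{ij}),\qquad \rho=D/n.
\]
Edges are conditionally independent for $i<j$, and $A$ is symmetric with zero diagonal. The parameters $\alpha,L,D$ are known. Constants $C,c>0$ depend only on $\alpha,L$ and may change between lines. ``With high probability'' means with probability $1-o(1)$, uniformly in $f$ and $D$.

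We use two published algorithms. First, for $D\ge C\log n$, singular value thresholding gives in polynomial time an estimate with
\begin{equation}\label{usvt}
\E\,n^{-2}\|\widehat W-W\|_F^2\le CD^{-2\alpha/(2\alpha+1)}
\end{equation}
(Xu, 2018). Second, an isomorphism between two vertex- and edge-colored graphs on $v$ vertices can be found, if one exists, in time $\exp(O(\log^3v))$ (Babai, 2016; Helfgott et al., 2017).

\begin{theorem}\label{upper}
There are $C_0,c_0>0$ such that, if $\log^{C_0}n\le D\le n^{c_0}$, Algorithm 1 satisfies
\[
\Loss(\widehat P)\le D^{-\beta}\log^7n
\]
with high probability. It runs in time $n^{O(1)}\exp(O(\log^3D))$. The two networks may be arbitrarily dependent.
\end{theorem}

The lower bound uses the usual subexponential form of the learning with errors (LWE) assumption; the problem is due to Regev (2009).

\begin{lwe}
There are $\gamma\in(0,1)$, moduli $2^{h^\gamma}\le q\le2^h$ and error laws on the integers in $[-q2^{-h^\gamma},q2^{-h^\gamma}]$ with the following property. Let $\mathbf M\in\mathbb Z_q^{h^3\times h}$ and $\mathbf s\in\mathbb Z_q^h$ be uniform, and let $\mathbf e$ have independent entries from the error law. For all large $h$, no circuit of size $2^{h^\gamma}$ distinguishes $(\mathbf M,\mathbf{Ms}+\mathbf e)$ from a uniform pair with advantage $1/4$.
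\end{lwe}

\begin{theorem}\label{lower}
Under the LWE assumption, for every $B\ge1$ there is $C_1$ with the following property. Take any randomized algorithm with running time at most $\exp(\log^Bn)$. For all large $n$ and all $\log^{C_1}n\le D\le n$, there is $f\in\mathcal H(\alpha,L)$ such that, on two independent networks,
\[
\Loss(\widehat P)\ge D^{-\beta}\log^{-C_1}n
\]
with probability at least $1/2$.
\end{theorem}

Thus the optimal polynomial-time rate is $D^{-\beta+o(1)}$ for $(\log n)^{\omega(1)}\le D\le\exp((\log n)^{1/3})$. The same rate is optimal in quasi-polynomial time up to $D=n^{c_0}$. For comparison, an exhaustive alignment of the least squares estimates of Klopp et al.\ (2017) has loss $O_P(\sqrt{\log n/D})$ whenever $\alpha\ge1$ or $D\le\sqrt n$.

\section{Our method}

We first describe the idea. We embed the nodes in Euclidean space and send out a wave from one root. If every wave front passing near a node were long and connected, the fronts would sweep out a surface, and the graphon is too smooth to fill one. So some front breaks into small pieces, which we use as landmarks.

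Individual nodes are noisy, but the distribution of the noisy nodes is known very accurately. We therefore define everything by averages and shared random thresholds. Both networks then produce the same landmarks, up to their order.

Several ingredients are borrowed. Comparing two nodes through third nodes comes from Zhang et al.\ (2017). Cutting along distance layers appears in Baker (1994) and in the Reeb graphs of Chazal et al.\ (2015). We also use mean shift (Fukunaga and Hostetler, 1975), density-based linkage (Chaudhuri and Dasgupta, 2010), and random thresholds for reproducibility (Impagliazzo et al., 2022).

Assume $n=2N$; otherwise match one pair arbitrarily. Split each network into halves $U$ and $V$. Let $\nu$ be the uniform measure on $V$, and call $\nu(E)$ the mass of $E$. Set
\begin{gather*}
\lambda=\log n,\qquad\sigma=D^{-1/2},\qquad\delta=D^{-\beta},\qquad k=\delta^{-1/\alpha},\qquad\tau=\delta/\sqrt k,\\
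\eta=\lambda^2\sigma,\qquad\Delta=\lambda^6\delta,\qquad\theta=D^{-2},\qquad\theta'=D^{-50},\qquad M=\lceil D\rceil.
\end{gather*}
Given points $z_i$, $i\in V$, put $d(i,l)=|z_i-z_l|$ and
\begin{equation}\label{dstar}
d_*(i,i')=\min_{a\ge0}\Big\{a+\theta^{-1}\int\big(|d(i,l)-d(i',l)|-a\big)_+\,d\nu(l)\Big\}.
\end{equation}
This is the average of the largest $\theta$-fraction of the numbers $|d(i,l)-d(i',l)|$, so it is a pseudometric. Define
\[
\mathcal N_{r,\vartheta}(E)=\big\{i\in V:\ \nu\{l\in E:d_*(i,l)\le r\}\ge\vartheta\big\}.
\]

\medskip\noindent\textbf{Algorithm 1.} Let $K$ be a large constant. Draw $s_0,\dots,s_6$ independently and uniformly from $[1,2]$. Run Steps 1--5 on each network with these same values.
\begin{enumerate}
\item Let the columns of $X$ be orthonormal eigenvectors of $G=A_{UU}/(\rho N)$ for the eigenvalues of modulus at least $s_0\tau$. Let $u_j$ be row $j$ of $\sqrt NX$, shrunk to length $\sqrt{D/k}$ if it is longer. For $i\in V$ set $z_i=(\rho N)^{-1}\sum_{j\in U}A_{ij}u_j$.

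\item For each $i\in V$ and each power of two $R\in[\sigma,\delta]$, start at $z_i$ and apply the map
\[
x\mapsto\frac{\sum_lz_l\,e^{-|z_l-x|^2/2R^2}}{\sum_le^{-|z_l-x|^2/2R^2}}
\]
$\lceil K\log_2D\rceil$ times. Call each result a \emph{root}. Run Steps 3--5 for every root $x$.

\item Set $B_{-1}=\emptyset$, $B_0=\{i:|z_i-x|\le s_1\lambda\delta\}$, and $B_{j+1}=B_j\cup\mathcal N_{s_2\eta,\theta/s_2}(B_j)$ for $0\le j<M$.

\item For each $-1\le j'<j\le M$, thicken the band $B_j\setminus B_{j'}$ to $S=\mathcal N_{3s_3\eta,\theta/(2s_3)}(B_j\setminus B_{j'})$. For $E\subset S$, obtain $\cl(E)$ by repeating $E\leftarrow E\cup(S\cap\mathcal N_{2s_4\eta,\theta'/s_4}(E))$ until it stabilizes. Partition the nodes $i\in S$ into classes according to the set $\cl\{l\in S:d_*(i,l)\le\eta\}$. The \emph{landmarks} $\Lambda_b$ are $B_0$ and the classes of mass at least $s_5\theta$, listed separately for each $(j',j)$.

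\item Set $w_b(i)=\big(\int_{\Lambda_b}(\Delta-d(i,l))\,d\nu(l)\big)_+$. Discard the root if $\sum_bw_b(i)=0$ for some $i$. Otherwise put
\[
\psi_b=\frac{w_b}{\sum_cw_c},\qquad\mu_b=\int\psi_b\,d\nu,\qquad Q_{bc}=\frac{\psi_b^TA_{VV}\psi_c}{\rho N^2}.
\]
The \emph{sketch} is the complete graph with loops on the landmarks, with vertex colors $\lfloor D^{12}\mu_b+s_6\rfloor$ and edge colors $\lfloor D^{12}Q_{bc}+s_6\rfloor$.

\item Find a sketch of network 1 that is isomorphic to a sketch of network 2, and identify their landmarks by the isomorphism. If there is none, return the identity. Independently label each $i\in V$ by $b$ with probability $\psi_b(i)$. Match equally labeled nodes as far as possible, and the rest of $V$ arbitrarily.

\item In each network find a bijection $\iota:U\to V$ minimizing $\sum_{j\in U}\|\widehat W_{j\cdot}-\widehat W_{\iota(j)\cdot}\|^2$. Match two nodes of the halves $U$ when their images under $\iota$ are matched.
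\end{enumerate}

A sketch has at most $D^5$ vertices, and there are $O(n\log n)$ sketches. Everything except the isomorphism tests takes polynomially many arithmetic operations. This gives the stated running time.

\section{Proof of the error bound}

We show that the landmarks cover each network, that some pair of sketches is isomorphic, and that every isomorphic pair gives a good matching.

The definition of $\beta$ gives
\begin{equation}\label{rel}
k\sigma\le\delta,\qquad k\sigma=\delta\ \text{ if }\alpha\ge1,\qquad\sigma^{-1/\alpha}=(\delta/\sigma)^2\ \text{ if }\alpha\le1.
\end{equation}
Choose $C_0$ so that $k\ge\lambda^8$ and $\Delta\le1$. Write $d_f(i,i')=\|f(\xi_i,\cdot)-f(\xi_{i'},\cdot)\|_{L^2}$. Divide $[0,1]$ into $M$ equal intervals, and call the nodes of $V$ in one interval a \emph{cell}. Since $\alpha>1/2$, nodes in equal or adjacent cells have $d_f\le\sigma$.

We use the Dvoretzky--Kiefer--Wolfowitz inequality and the scalar and matrix Chernoff and Bernstein inequalities (Tropp, 2012). With high probability, all degrees are at most $2D$, all cells have mass at least $1/(3D)$, and
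\begin{equation}\label{op}
\|G-W_{UU}/N\|\le C\sigma\sqrt\lambda.
\end{equation}
Also, the $j$th smallest latent position in either half is within $\sqrt{\lambda/n}$ of $j/N$. So the root mean square over either half of any function with bounded $\frac12$-H\"older constant is within $n^{-1/5}$ of its $L^2$ norm. We work on this event.

The first lemma shows that $d_*$ has almost the ideal resolution $\sigma$, despite the high dimension of the embedding.

\begin{lemma}\label{embed}
With high probability, $G$ has at most $Ck$ eigenvalues of modulus at least $\tau/2$, and for all $i,i'\in V$:
\begin{enumerate}
\item[(a)] $|d(i,i')-d_f(i,i')|\le C\delta$ and $d(i,i')\le d_*(i,i')+C\delta$;
\item[(b)] if $d_f(i,i')\le\sigma$, then $d(i,i')\le\delta k^{-1/4}$ and $d_*(i,i')\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor expansion in the first variable on $\lceil k\rceil$ intervals writes $W_{UU}/N$ as a matrix of rank at most $Ck$ plus one of Frobenius norm at most $C\delta$. So it has at most $Ck+C\delta^2/\tau^2\le Ck$ singular values above $\tau/4$. Since $\tau\ge\sigma\sqrt k$, \eqref{op} gives the eigenvalue count.

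Let $F_x=N^{-1/2}(f(x,\xi_j))_{j\in U}$, and let $v$ be a unit vector orthogonal to the columns of $X$. The function $g(x)=\langle v,F_x\rangle$ has root mean square $\|W_{UU}v\|/N\le3\tau$ over $U$, so $\|g\|_{L^2}\le4\tau$. On any interval of length $1/k$ it is within $C\delta$ of a polynomial of degree $\bar\alpha$. Equivalence of norms on such polynomials gives $\|g\|_\infty\le C(\sqrt k\,\tau+\delta)\le C\delta$. Hence every $F_x$ is within $C\delta$ of the column space of $X$.

Condition on $s_0$, the latent positions and $A_{UU}$. The $z_i$ are independent with means $X^T\Gamma F_{\xi_i}$, where $\Gamma$ is the diagonal matrix of shrinkage factors. The fraction of shrunk rows is at most $Ck^2/D\le C\delta^2$. So the distance between two means is within $C\delta$ of $d_f$, and is at most $d_f+n^{-1/5}$. The vectors $v_j=u_j/(\rho N)$ satisfy
\begin{equation}\label{vj}
|v_j|\le2\sigma/\sqrt k,\qquad\rho\sum_jv_jv_j^T\preceq2\sigma^2I,\qquad\rho\sum_j|v_j|^2\le Ck\sigma^2.
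\end{equation}
By Bernstein's inequality all $z_i$ are within $C\lambda\sigma\sqrt k=o(\delta k^{-1/4})$ of their means. This proves the first bounds in (a) and (b). For $l$ in the cell of $i$ we have $|d(i,l)-d(i',l)|\ge d(i,i')-2\delta$. That cell has mass above $\theta$, which completes (a).

Now let $d_f(i,i')\le\sigma$. Couple the row $(A_{i'j})_{j\in U}$ coordinatewise with a row $(a_j)$ that is an independent copy of $(A_{ij})_{j\in U}$, so that they differ at $j$ with probability $\rho|W_{ij}-W_{i'j}|$. Put $z=\sum_ja_jv_j$. Then $z-z_{i'}$ has mean of norm at most $2\sigma$. By Cauchy--Schwarz and \eqref{vj}, its total variance is at most $\rho\sum_j|W_{ij}-W_{i'j}||v_j|^2\le C\sigma^2$. So $|z-z_{i'}|\le C\lambda\sigma$.

For $l\ne i,i'$, let $e$ be a unit vector in the direction of $z_i+z-2z_l$. Taking a difference of squares gives
\[
\big||z_i-z_l|-|z-z_l|\big|\le|\langle e,z_i-z\rangle|.
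\]
Given $z_l$ and the sums $A_{ij}+a_j$, the vector $e$ is fixed and $\langle e,z_i-z\rangle$ is a Rademacher sum. Its variance is at most $\|\sum_j(A_{ij}+a_j)v_jv_j^T\|$, which is at most $C\lambda\sigma^2$ by the matrix Chernoff bound. Altogether $|d(i,l)-d(i',l)|\le C\lambda\sigma$, except with probability $O(n^{-4})$. Take a union bound over $i,i',l$. The two terms $l=i,i'$ add at most $C/(\theta N)$ to $d_*$.
\end{proof}

The next lemma is where the exponent $\beta$ arises.

\begin{lemma}\label{cover}
On the event of Lemma \ref{embed}, suppose $B_0$ contains a cell. Then for each $i\in V$, some landmark of mass at least $1/(3D)$ lies entirely within $d$-distance $\Delta/2$ of $i$. In particular, $\sum_bw_b(i)\ge\Delta/(6D)$.
\end{lemma}

\begin{proof}
Put $H=\lambda^5\delta$. We claim that the $d_*$-ball of radius $H$ about $i$ can be partitioned into at most $CH\delta/\sigma^2$ groups of $d_f$-diameter at most $\sigma$. These groups have $d_*$-diameter at most $\eta$.

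For $\alpha\le1$, use $C\sigma^{-1/\alpha}$ equal intervals and \eqref{rel}. For $\alpha>1$, the ball lies in a $d_f$-ball of radius $2H$. On each of $\lceil k\rceil$ equal intervals, the curve $x\mapsto f(x,\cdot)$ is an $L^2$-valued polynomial of degree $\bar\alpha$ plus a remainder whose norm and length are at most $C\delta$. The polynomial is within $3H$ of $f(\xi_i,\cdot)$ on boundedly many subintervals, because its squared distance is a polynomial. On each of them its length is at most $CH$, by Markov's polynomial inequality. So the relevant part of the curve is covered by $Ck$ arcs of length $CH$. Cutting them into pieces of length $\sigma$ and using \eqref{rel} proves the claim.

The wave advances by at least one cell per step, so $B_M=V$. Call $h(l)=\min\{j:l\in B_j\}$ the height of $l$. Start at $i_0=i$. While $h(i_m)>0$, let $i_{m+1}$ have minimal height within $d_*$-distance $s_2\eta$ of $i_m$. Put $T=\lfloor H/(8\eta)\rfloor$. If this path reaches $B_0$ within $T$ steps, then $B_0$ is the required landmark. Otherwise consider
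\[
E_m=B_{h(i_m)-1}\setminus B_{h(i_{m+1})-1},\qquad0\le m<T.
\]
These bands have disjoint ranges of heights. By Step 3 and the choice of $i_{m+1}$, the part of $E_m$ within $2\eta$ of $i_m$ has mass at least $\theta/2$.

Every group $Z$ satisfies $\sum_m\min\{\nu(E_m\cap Z),\theta\}\le3\theta$. This is clear if $\nu(Z)<\theta$. Otherwise let $j$ be the first index with $\nu(B_j\cap Z)\ge\theta$. Then $Z\subset B_{j+1}$. The heights below $j$ contribute at most $\theta$, and the heights $j,j+1$ belong to at most two bands. Hence for some $m$,
\begin{equation}\label{thin}
\sum_Z\min\{\nu(E_m\cap Z),\theta\}\le\frac{C\theta H\delta}{\sigma^2T}\le\frac{C\theta\delta\eta}{\sigma^2}.
\end{equation}

The thickening $S$ of $E_m$ contains the cell $I$ of $i_m$. For $l\in I$, the set $\{l'\in S:d_*(l,l')\le\eta\}$ lies between $I$ and $\cl(I)$. So the class of $i_m$ contains $I$, is a landmark, and is contained in $\cl(I)$.

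Every node of $\cl(I)$ is joined to $i_m$ by a chain in $S$ with $d_*$-steps at most $4\eta$. Suppose such a chain reaches distance $H/2$ from $i_m$. Then it contains at least $H/(40\eta)$ nodes that are within $H/2$ of $i_m$ and pairwise at least $14\eta$ apart. The ball of radius $6\eta$ about each of them lies within $H$ of $i$ and holds mass at least $\theta/4$ of $E_m$. No group meets two of these balls. So the left side of \eqref{thin} is at least $\theta H/(160\eta)$. This forces $H\le C\lambda^4\delta$, a contradiction. Therefore $\cl(I)$ is within $d_*$-distance $H$ of $i$, and Lemma \ref{embed}(a) finishes the proof.
\end{proof}

To compare the two networks, we compare each with a common reference. The constants are chosen in this order: first $K$ large, then an integer $t$ large, then $c_0$ small.

Label each node by its half and by the interval containing its latent position, among $M^t$ equal intervals. Its \emph{type} $y_i$ is the isomorphism class of its rooted, labeled neighborhood of graph radius $t$. When degrees are at most $2D$, types lie in a finite set $\mathcal Y$ with $\log|\mathcal Y|\le D^{Ct}$. Let $\nu^\circ$ be the law of the type of a node in $V$, conditional on the degree bound.

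A \emph{test} is a function $\phi:\mathcal Y\to[0,1]$. For any family of at most $\exp(n^{1/4})$ tests chosen independently of the network, with high probability all of them satisfy
\begin{equation}\label{test}
\Big|\frac1N\sum_{i\in V}\phi(y_i)-\int\phi\,d\nu^\circ\Big|\le n^{-1/4}.
\end{equation}
To see this, generate the network from $n$ independent variables, the $i$th holding $\xi_i$ and the randomness for edges from $i$ to earlier nodes. On configurations with degrees at most $2D$, the average is $2(2D)^{t+1}/N$-Lipschitz in Hamming distance. Extend it to a $[0,1]$-valued function with the same constant. The mean of the extension is within $O(1/n)$ of $\int\phi\,d\nu^\circ$. McDiarmid's inequality bounds its deviation probability by $\exp(-n^{1/3})$, and a union bound gives \eqref{test}. Averages over $U$ concentrate in the same way.

Introduce a third, independent network, numbered $0$, for the analysis only. All reference objects below, marked by $\circ$, depend only on $f$, this network and the $s_j$. We use $\exp(D^{O(1)})$ tests built from them, so \eqref{test} applies to all these tests together.

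\begin{lemma}\label{ref}
Let $\varepsilon_0$ be any fixed negative power of $D$. For large enough $t$, there is a reference map $z^\circ$ on $\mathcal Y$ with the following property. With high probability, after an orthogonal change of coordinates in each network, $|z_i-z^\circ(y_i)|\le\varepsilon_0$ outside an exceptional set of mass at most $\varepsilon_0$. All $z_i$ and $z^\circ(y)$ have norm at most $4\sqrt D$.
\end{lemma}

\begin{proof}
We use a Neumann expansion, as in Eldridge et al.\ (2018). Let $\Phi$ be the $N\times M$ membership matrix of $U$ in the $M$ intervals. Obtain $F$ from $W_{UU}/N$ by moving latent positions to interval midpoints, and put $E=G-F$. Then $\|E\|\le k^{-1/4}\tau$. If $Gv=\omega v$ with $|\omega|\ge\tau$, then
\[
v=\sum_{a<t}\omega^{-a-1}E^aFv+\omega^{-t}E^tv.
\]
For every $x$ we have $Fx=N^{-1/2}\Phi x'$ with $\|x'\|_\infty\le|x|$. Put $\Psi=N^{-1/2}[\Phi,G\Phi,\dots,G^{t-1}\Phi]$. Expanding $E=G-F$ in network 0 gives a matrix $\Theta$ with
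\[
\|\Theta\|_F\le D^{Ct},\qquad\|X_0-\Psi_0\Theta\|_F\le\varepsilon:=Ck^{1/2-t/4}.
\]

Let $\Sigma$ be the diagonal matrix of eigenvalues belonging to $X_0$, and set $Y_\ell=\Psi_\ell\Theta$. For $\ell=0$,
\[
\|Y_\ell^TY_\ell-I\|_F\le C\varepsilon,\qquad\|G_\ell Y_\ell-Y_\ell\Sigma\|_F\le C\varepsilon.
\]
Both left sides depend on network $\ell$ only through $N^{-1}(G^a\Phi)^TG^{a'}\Phi$ for $a,a'\le t$. The entries of these matrices are averages of fixed functions of types, so they agree across networks within $D^{Ct}n^{-1/4}$. For small $c_0$, both bounds therefore hold for $\ell=1,2$ too.

Except with probability $O(k/D)$ over $s_0$, none of the three networks has an eigenvalue whose modulus is within $\tau/D$ of $s_0\tau$. Then $\|(I-X_\ell X_\ell^T)Y_\ell\|_F\le CD^2\varepsilon$. So $X_\ell$ has at least as many columns as $X_0$. Exchanging the roles of the networks shows that the numbers are equal. Thus $X_\ell^TY_\ell$ is square and nearly orthogonal, and $\|X_\ell O_\ell-Y_\ell\|_F\le CD^2\varepsilon$ for some orthogonal $O_\ell$.

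Define $z^\circ(y_i)$ by Step 1 with $Y_\ell$ in place of $X_\ell$. It is the same function of the type in both networks. Shrinkage is 1-Lipschitz and commutes with orthogonal maps, and degrees are at most $2D$. So the average of $|O_\ell^Tz_i-z^\circ(y_i)|$ is at most $CD^2\varepsilon$. Take $t$ large and apply Markov's inequality. The norm bound follows from the shrinkage and the degree bound.
\end{proof}

The algorithm is invariant under these changes of coordinates, so we adopt them. Individual $z_i$ need not be close across networks. The purpose of Step 2 is to contract them towards a set of bounded dimension, where close pairs must occur. The covering argument is of the kind used for attractors by Mallet-Paret (1976).

\begin{lemma}\label{root}
There is a reference point $x^\circ$ such that, with high probability, each network has a root within $D^{-K}$ of $x^\circ$ whose set $B_0$ contains a cell.
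\end{lemma}

\begin{proof}
Let $\pi$ be the law of $z^\circ$ under $\nu^\circ$, and let $m(r)$ be the largest $\pi$-mass of a ball of radius $r$. Lemmas \ref{embed}(b) and \ref{ref}, with \eqref{test}, give $m(r_0)\ge D^{-2}$ for $r_0=2\delta k^{-1/4}$. Choose a constant $a$ with $2r_0D^{2/a}\le\delta$. Let $R$ maximize $m(R)R^{-a}$ among powers of two that are at least $r_0$. Then $\sigma\le R\le\delta$ and $m(2^jR)\le2^{aj}m(R)$ for $j\ge0$. Summing over shells,
\[
\int e^{-|z-x|^2/8R^2}\,d\pi(z)\le Cm(R)\qquad\text{for all }x.
\]

Put $p(x)=\int e^{-|z-x|^2/2R^2}d\pi(z)$. Let $\pi_x$ be $\pi$ reweighted by this integrand, and let $g(x)$ be its mean. Jensen's inequality gives $p(g(x))\ge p(x)$. So $g$ maps $\Omega=\{p\ge e^{-2}m(R)\}$ into itself. The set $\Omega$ contains a ball $B^*$ of radius $R$ and mass $m(R)$.

For $x\in\Omega$, the last display gives $\int e^{3|z-x|^2/8R^2}d\pi_x\le C$. Let $|x'-x|\le2R$. The density $\chi=d\pi_{x'}/d\pi_x$ is proportional to $e^{\langle x'-x,z-x\rangle/R^2}$. Hence $p(x')\ge cp(x)$ and $\|\chi-1\|_{L^2(\pi_x)}\le C|x'-x|/R$. Moreover,
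\[
g(x')-g(x)=\int(\chi-1)(z-x)\,d\pi_x(z).
\]
As a linear function of $\chi-1$, the right side has Hilbert--Schmidt norm at most $CR$. In particular, $|g(x')-g(x)|\le C|x'-x|$.

It also follows that $g$ maps a subset of $\Omega$ of diameter $r\le2R$ into an ellipsoid whose squared semi-axes sum to at most $Cr^2$. Only boundedly many semi-axes exceed $r/8$, so the image splits into $C$ sets of diameter at most $r/2$. With $T=\lceil K\log_2D\rceil$, the ball $B^*$ thus splits into $C^T$ parts, each mapped by $g^T$ to a set of diameter at most $2^{1-T}R$. One part has mass at least $D^{-2}C^{-T}$. Take $x^\circ$ in its image. If $\varepsilon_0$ is small enough, this part contains $z^\circ(y_i)$ for a non-exceptional node $i$ of each network.

Apply \eqref{test} to the numerator and denominator of $g$ on an $\varepsilon_0$-net of $\{|x|\le D\}$. Within $2R$ of $\Omega$ we have $p\ge cD^{-2}$, so there the map of Step 2 differs from $g$ by at most $D^C\varepsilon_0$. After $T$ steps the accumulated error is at most $C^TD^C\varepsilon_0$. For small $\varepsilon_0$, the root started at $z_i$ is within $D^{-K}$ of $x^\circ$.

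Finally, $x^\circ\in\Omega$, so $\pi$ has mass at least $cD^{-2}$ within $CR$ of $x^\circ$. Thus some node is within $C\delta$ of the root, and its cell lies in $B_0$.
\end{proof}

Use these two roots from now on. Define $d^\circ,d_*^\circ,B_j^\circ,S^\circ,\cl^\circ$ by applying the formulas of the algorithm to $(\mathcal Y,\nu^\circ,z^\circ,x^\circ)$. Call a quantity \emph{negligible} if it is at most $D^{-b}$, where $b$ can be made arbitrarily large by increasing $K$. Say that $E\subset V$ \emph{tracks} $E^\circ\subset\mathcal Y$ if it differs from $\{i:y_i\in E^\circ\}$ by negligible mass.

Apply \eqref{test} to the integrands in \eqref{dstar}, for all pairs of types and a fine grid of $a$. This shows that $|d_*(i,i')-d_*^\circ(y_i,y_{i'})|$ is negligible for non-exceptional $i,i'$. The shell of half-width $2D^{-K}$ about the sphere of radius $s_1\lambda\delta$ has expected reference mass at most $4D^{-K}/\delta$. So $B_0$ tracks $B_0^\circ$ with high probability. The next lemma shows that such errors do not compound as the wave grows.

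\begin{lemma}\label{stable}
Suppose $E_0,S$ track $E_0^\circ,S^\circ$. Let $r,\vartheta\ge D^{-50}$, and let $s$ be uniform on $[1,2]$, independent of the networks and of these reference sets. Define
\[
E_{j+1}=E_j\cup\big(S\cap\mathcal N_{sr,\vartheta/s}(E_j)\big),
\]
and define $E_j^\circ(s)$ likewise. On the event \eqref{test}, for each $j\le\infty$, the set $E_j$ tracks $E_j^\circ(s)$ outside a negligible set of $s$. The same holds for the single set $\mathcal N_{sr,\vartheta/s}(E_0)$.
\end{lemma}

\begin{proof}
Call a node regular if it is non-exceptional and its membership in $E_0$ and $S$ agrees with the reference. Let $\varepsilon\ge n^{-1/4}$ be a negligible bound on the irregular mass and on the error in $d_*$. Put $\zeta=10\varepsilon/\min\{r,\vartheta\}$. We claim that for regular $i$,
\[
y_i\in E_j^\circ(s-\zeta)\ \Longrightarrow\ i\in E_j\ \Longrightarrow\ y_i\in E_j^\circ(s+\zeta).
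\]
Use as tests the intersections of $E_j^\circ(s\pm\zeta)$ with balls of radius $(s\pm\zeta)r$. There are $O(|\mathcal Y|^2)$ of them. In the induction step, passing between reference and sample changes a distance by at most $\varepsilon$ and a mass by at most $2\varepsilon$. Changing $s$ by $\zeta$ moves both the radius and the threshold by at least $2\varepsilon$. This proves the claim.

The function $s\mapsto\nu^\circ(E_j^\circ(s))$ is monotone with values in $[0,1]$. So $E_j^\circ(s+\zeta)\setminus E_j^\circ(s-\zeta)$ has expected mass at most $2\zeta$. Its mass is at most $\sqrt\zeta$ except with probability $2\sqrt\zeta$, and one more test transfers this to the sample. The last assertion is one step of the same argument.
\end{proof}

We can now show that the two sketches agree. Apply Lemma \ref{stable} with $s_2,s_3,s_4$ in turn, with union bounds over $O(M^3)$ sets. With high probability, every $B_j$, every thickened band $S$, and every $\cl(I\cap S)$ for a cell $I$ tracks its reference.

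Fix a band, and call $I$ heavy if $\nu^\circ(I\cap S^\circ)\ge4\theta'$. The other cells hold mass at most $5M\theta'$ of $S$. For heavy $I$ and $i\in I\cap S$, the set $\{l\in S:d_*(i,l)\le\eta\}$ lies between $I\cap S$ and $\cl(I\cap S)$. Its closure is therefore $\cl(I\cap S)$.

If $I'$ is also heavy, this closure either contains $I'\cap S$, which has mass at least $3\theta'$, or meets it in mass below $\theta'$. The first case holds exactly when $\nu^\circ(\cl^\circ(I\cap S^\circ)\cap I')\ge2\theta'$. So both networks group the heavy cells in the same way, determined by the reference. Every class either has mass at most $5M\theta'$, or agrees up to mass $6M\theta'$ with the corresponding union of sets $I\cap S^\circ$. The threshold $s_5\theta$ retains the same classes in both networks, except with probability $O(M^4\theta'/\theta)$.

Thus the two lists of landmarks correspond to one reference list $\Lambda_b^\circ$, with errors of mass $O(D^{-49})$. Define $w_b^\circ,\psi_b^\circ$ from this list, with $0/0=0$. At non-exceptional nodes, $w_b$ is within $O(D^{-48})$ of $w_b^\circ$. By Lemma \ref{cover} and the bound $D^5$ on the number of landmarks, $\psi_b$ is within $O(D^{-41})$ of $\psi_b^\circ$ there.

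The functions $\psi_b$ do not use $A_{VV}$. So Bernstein's inequality gives, with high probability,
\begin{equation}\label{Q}
\big|Q_{bc}-N^{-2}\psi_b^TW_{VV}\psi_c\big|\le n^{-1/4}\qquad\text{for all sketches and all }b,c.
\end{equation}
The types of $i,j$ determine $W_{ij}$ up to $O(M^{-t/2})$. Applying \eqref{test} to each index in turn, all $\mu_b$ and $Q_{bc}$ agree between our two sketches within $O(D^{-41})$. The random offset $s_6$ gives them identical colors except with probability $O(D^{10+12-41})$. Hence Step 6 finds an isomorphic pair.

It remains to bound the loss for whichever pair is found. Put $\overline W_{bc}=\psi_b^TW_{VV}\psi_c/(N^2\mu_b\mu_c)$. If $\psi_b(i),\psi_b(i')>0$, both nodes have average distance below $\Delta$ from $\Lambda_b$, so $d(i,i')<2\Delta$. By Lemma \ref{embed}, their rows in $W_{VV}$ differ by at most $C\Delta$ in root mean square. Draw independent uniform nodes $i,j$ with random labels $b,c$, and redraw $i',j'$ given these labels. Then
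\[
\E(W_{ij}-\overline W_{bc})^2\le\E(W_{ij}-W_{i'j'})^2\le2\E(W_{ij}-W_{i'j})^2+2\E(W_{i'j}-W_{i'j'})^2\le C\Delta^2.
\]
Equality of colors and \eqref{Q} give
\[
\sum_{b,c}\mu_b^{(1)}\mu_c^{(1)}\big|\overline W^{(1)}_{bc}-\overline W^{(2)}_{bc}\big|\le CD^{10-12}.
\]
The expected fraction of arbitrarily matched nodes is at most $D^{-7}+2\sqrt{D^5/N}$. All entries lie in $[0,1]$, so the expected squared loss on $V$ is at most $C\Delta^2$.

In Step 7, compare $\iota$ with the bijection that preserves the order of latent positions. By \eqref{usvt}, with high probability $\sum_{j\in U}\|W_{j\cdot}-W_{\iota(j)\cdot}\|^2\le Cn^2\Delta^2$. Extend $\iota$ by the identity on $V$. Replacing rows and then columns gives $\sum_{i,j}(W_{ij}-W_{\iota(i)\iota(j)})^2\le Cn^2\Delta^2$. So the full squared loss has expectation at most $C\Delta^2$ over the labels. Markov's inequality proves Theorem \ref{upper}.\qed

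\section{Proof of optimality}

We keep $\lambda,\sigma,\delta$; other notation is local to this section. Encoding linear equations by symmetries goes back to Cai et al.\ (1992), and O'Donnell et al.\ (2014) used it with noise. That noise hides a fine periodic pattern is the smoothing principle of Micciancio and Regev (2007).

We first rewrite LWE with small moduli. Take $h=\lceil\lambda^{(B+2)/\gamma}\rceil$ and $m=h^3$. Divide the right side of the instance by $q$ to get $b\in\mathbb T^m$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $\bar q$ be the product of the first $4h$ primes. Round $\mathbf M/q$ to multiples of $1/\bar q$. This changes each entry of $\mathbf{Ms}/q$ by at most $hq/\bar q\le2^{-h}$.

Expand the rounded entries in partial fractions. There is one unknown for each coordinate of $\mathbf s$ and each prime. With $t=4h^2$ we obtain a system
\begin{equation}\label{sys}
\sum_{v=1}^t\frac{a_{jv}x_v}{p_v}\approx b_j\pmod1,\qquad j\le m,\quad x_v\in\mathbb Z_{p_v},
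\end{equation}
with integers $a_{jv}$ and primes $p_v=O(h\log h)$. An LWE instance has a solution with all errors at most $n^{-3}$. A uniform instance has a solution with all errors at most $1/8$ with probability at most $\bar q^{\,h}(1/4+1/q)^m=o(1)$.

Next we build a kernel on a union of discs. There is one disc named $*$ and one for each $(j,v,x)$ with $x\in\mathbb Z_{p_v}$. Their number is $J\le h^7$. A point consists of a disc, a radius $r\in[0,1]$ and an angle $\varphi\in\mathbb T$. Give the pairs $(j,v)$ distinct labels $\ell(j,v)\in\{1,\dots,mt\}/(mt)$. Define the symmetric kernel $\frac12+\kappa rr'H_b$ by
\[
H_b=\begin{cases}
-1&\text{on discs }*,\ *,\\
\ell(j,v)&\text{on discs }*,\ (j,v,x),\\
\mathbf1\{x=x'\}&\text{on discs }(j,v,x),\ (j',v,x'),\\
\cos^2\pi\big(\varphi+a_{jv}x/p_v-\varphi'-b_j\mathbf1\{v=t\}\big)&\text{on discs }(j,v,x),\ (j,v+1,x'),\\
0&\text{on all other pairs.}
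\end{cases}
\]
Here $v+1$ is taken cyclically, and $j'=j$ is allowed. If $x^*$ solves \eqref{sys} exactly with right side $b^*$, then
\begin{equation}\label{shift}
(j,v,x,r,\varphi)\mapsto\Big(j,\ v,\ x+x_v^*,\ r,\ \varphi+\sum_{w<v}a_{jw}x_w^*/p_w\Big)
\end{equation}
carries $H_0$ to $H_{b^*}$.

To obtain a graphon, we thread a curve through the discs. Let $S$ be the power of two in $[\lambda\delta/\sigma,2\lambda\delta/\sigma)$, and let $\kappa=c\delta(J\lambda)^{-\alpha}$. Give each disc a subinterval of $[0,1]$ of length $1/J$. On each subinterval run the same path $u\mapsto(r,\varphi)$, $u\in[0,1]$, which starts and ends at radius zero. Let $f_b$ be the resulting graphon. The path depends on $\alpha$.

For $\alpha>1$, go out and back along each of the $S$ spokes $\varphi\in\mathbb Z/S$ in equal time. Let the radius follow a fixed smooth, compactly supported bump of height one. Then $f_b\in\mathcal H(\alpha,L)$ provided $\kappa(JS)^\alpha$ is at most a small constant.

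For $\alpha\le1$, divide the square of pairs $(r,\varphi)$ into $S^2$ small squares. Hilbert's curve is $\frac12$-H\"older, and it enters and leaves each small square at adjacent corners. Walk forward along the sides joining these corners. Then walk back along the other three sides of each square, at the same constant speed. The displacement in time $u$ is at most
\[
C\min\{Su,\sqrt u\}\le CS^{2\alpha-1}u^\alpha.
\]
So $f_b\in\mathcal H(\alpha,L)$ provided $\kappa J^\alpha S^{2\alpha-1}$ is at most a small constant.

In both cases \eqref{rel} shows that our $\kappa$ qualifies. In both cases the law of a random point on the path is invariant under rotation by $1/S$. The network cannot tell this from full rotational invariance.

\begin{lemma}\label{hide}
Adding an independent uniform element of $\mathbb T$ to the angle of every node changes the law of the adjacency matrix by $o(1)$ in total variation.
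\end{lemma}

\begin{proof}
Adding uniform multiples of $1/S$ changes nothing. We replace these by uniform elements of $\mathbb T$, one node at a time. Fix all other latent data, and let $P_\varphi(a)$ be the probability that this node has adjacency row $a$ when its angle is $\varphi$. Its edge probabilities are $\rho g_l(\varphi)$, where each $g_l-\frac12$ is a real trigonometric polynomial of degree at most one with coefficients $O(\kappa)$.

Let $y=\sigma/\delta\le1$. For $|\mathrm{Im}\,\varphi|\le y$ we have $|g_l-\frac12|\le\frac14$ and $|\mathrm{Im}\,g_l|\le C\kappa y$. The inequality $|z|\le\mathrm{Re}\,z+(\mathrm{Im}\,z)^2/(2\,\mathrm{Re}\,z)$, valid for $\mathrm{Re}\,z>0$, gives
\[
\sum_a|P_\varphi(a)|=\prod_l\big(|\rho g_l|+|1-\rho g_l|\big)\le\exp(CD\kappa^2y^2)\le C.
\]
Shifting the contour, the Fourier coefficient of $P_\varphi$ at frequency $w$ has $\ell_1$ norm at most $Ce^{-2\pi|w|y}$. The two averages differ only through nonzero multiples of $S$. Since $Sy\ge\lambda$, each replacement costs $O(n^{-6})$.
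\end{proof}

For an LWE instance, $b$ is within $n^{-3}$ of an exactly solvable $b^*$. So networks from $f_b$ and $f_{b^*}$ are at total variation distance $O(1/n)$. Once the angles are uniform, \eqref{shift} preserves the latent distribution. By Lemma \ref{hide}, networks from $f_b$ and $f_0$ are therefore at distance $o(1)$. For a uniform instance, the next lemma shows that they cannot be aligned. Put $\varepsilon=\kappa h^{-31}$.

\begin{lemma}\label{decode}
Sample network 1 from $f_0$ and network 2 from $f_b$. With high probability, if some $P$ has $\Loss(P)\le3\varepsilon$, then \eqref{sys} has a solution with all errors at most $1/8$.
\end{lemma}

\begin{proof}
Let $\zeta=h^{-6}$. For large $C_1$ we have $S\zeta\to\infty$. In disc $*$ and in each disc $(j,v,0)$, take the region with $r\ge1-\zeta$ and angle within $\zeta$ of zero. With high probability, each region holds a fraction at least $c\zeta^2/J\ge ch^{-19}$ of network 1.

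Draw two independent uniform nodes from each region. For any two of the draws, the expected squared difference between their entry of $W^{(1)}$ and the matched entry of $W^{(2)}$ is at most $Ch^{38}\varepsilon^2$. There are $O(h^{10})$ pairs. So for some outcome, all these differences are at most $Ch^{24}\varepsilon\le\kappa\zeta$.

The two draws from one region have $|rr'H_0|\ge1-2\zeta$. Since $|H_b|\le1$, all matched nodes have radius at least $1-C\zeta$. Hence, for every pair, $H_b$ at the matched nodes is within $C\zeta$ of $H_0$ at angle zero in the original discs.

The value $-1$ forces the draws from $*$ to be matched into $*$. The labels $\ell$ are spaced by $1/(4h^5)$, so a draw from $(j,v,0)$ is matched into some disc $(j,v,x_{jv})$, at some angle $\varphi_{jv}$. The third line of $H_b$ forces $x_{jv}=x_v$ for all $j$. The fourth gives
\[
\varphi_{jv}+a_{jv}x_v/p_v-\varphi_{j,v+1}-b_j\mathbf1\{v=t\}=O(\sqrt\zeta)\pmod1.
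\]
Summing over $v$ cancels the angles and solves \eqref{sys} with error $O(t\sqrt\zeta)=O(1/h)$.
\end{proof}

Suppose now that an algorithm has loss at most $\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal H(\alpha,L)$. Given an instance, sample independent networks from $f_0$ and $f_b$ and run the algorithm. Accept if
\[
\frac1n\big\|\widehat P\widehat W^{(1)}\widehat P^T-\widehat W^{(2)}\big\|_F\le2\varepsilon.
\]
We have $\beta<\alpha/(2\alpha+1)$, and $\delta/\varepsilon$ is at most a fixed power of $\log n$. So for large $C_1$, \eqref{usvt} makes both estimation errors at most $\varepsilon/2$ with high probability.

The acceptance rule depends only on the adjacency matrices. On an LWE instance these are within $o(1)$ in total variation of two samples from $f_0$, so we accept with probability at least $1/2-o(1)$. On a uniform instance, Lemma \ref{decode} shows that we accept with probability $o(1)$. Sampling to inverse polynomial accuracy suffices, so the whole procedure has a circuit of size $\exp(O(\log^Bn))<2^{h^\gamma}$. This contradicts the LWE assumption and proves Theorem \ref{lower}.\qed

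\section{Discussions}

Both theorems have consequences for the dense Lipschitz model of Zhang (2018a). Deleting edges at random lowers $D$ without changing $W$. Theorem \ref{upper} therefore gives loss $\exp(-(\frac14-o(1))(\log n)^{1/3})$ in polynomial time, and $n^{-c_0/4+o(1)}$ in quasi-polynomial time. Theorem \ref{lower} rules out every exponent above $1/4$, although exhaustive search attains $1/2$.

We have not determined the exponent for dense networks. The constant $c_0$ is small and we have not optimized it. Our comparison of the sketches needs averages over nodes to be accurate to a high power of $1/D$, and this fails when $D$ is comparable to $n$.

Isomorphism testing is the only step that is not polynomial, so faster tests widen the polynomial-time range directly. The $\exp(O(\log^2v))$ algorithm in the recent preprint of Hajiaghayi and JafariRaviz (2026) extends it to $D\le\exp(\sqrt{\log n})$. No such advance can improve $\beta$ under the LWE assumption, because Theorem \ref{lower} already allows enough time to solve graph isomorphism.

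Polylogarithmically many seeds cannot improve $\beta$ either. One could try all seed sets in quasi-polynomial time and select the best output using \eqref{usvt}. Finally, the H\"older classes are nested up to constants, and $\beta\to0$ as $\alpha\downarrow1/2$. So for $\alpha\le1/2$ and $D=(\log n)^{\omega(1)}$, the same assumption excludes every efficient rate that is a negative power of $D$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arora, S., Frieze, A. and Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.} 92.

Babai, L. (2016). Graph isomorphism in quasipolynomial time. \emph{STOC}.

Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41.

Cai, J.-Y., F\"urer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12.

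Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. \emph{NIPS}.

Chazal, F., Huang, R. and Sun, J. (2015). Gromov--Hausdorff approximation of filamentary structures using Reeb-type graphs. \emph{Discrete Comput. Geom.} 53.

Dahan, A., Grohe, M., Neuen, D. and Novotn\'y, T. (2026). Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis--Kahan. \emph{ALT}.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory} 21.

Hajiaghayi, M. and JafariRaviz, M. (2026). Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399.

Helfgott, H., Bajpai, J. and Dona, D. (2017). Graph isomorphisms in quasi-polynomial time. arXiv:1710.04574.

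Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \emph{STOC}.

Klopp, O., Tsybakov, A. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} 52.

Mallet-Paret, J. (1976). Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. \emph{J. Differential Equations} 22.

Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2023). Random graph matching at Otter's threshold via counting chandeliers. \emph{STOC}.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37.

O'Donnell, R., Wright, J., Wu, C. and Zhou, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. \emph{SODA}.

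Qi, T., Andersson, V., Viechnicki, P. and Lyzinski, V. (2025). Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{ICML}.

Zhang, Y. (2018a). Consistent polynomial-time unseeded graph matching for Lipschitz graphons. arXiv:1807.11027.

Zhang, Y. (2018b). Unseeded low-rank graph matching by transform-based unsupervised point registration. arXiv:1807.04680.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.
\par}
\end{document}
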